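# On the limits of ℓ₁ sparse representation of analytic signals in Hardy space

Claude

*Autonomous unpublished manuscript*

**Li and Qian expand a signal in $H^2(\mathbb D)$ in normalized Szegő kernels by a linear program that retains $K$ singular vectors of the dictionary. We prove lower bounds for this approach. Let $s$ be holomorphic near the closed disk, and measure the coefficients by a polygonal norm, such as their $|\operatorname{Re}c|+|\operatorname{Im}c|$. Suppose that $s$ has no norm-minimal representing measure of compact support, as we show for every nonconstant entire function and for both of their test signals. Then every norm-minimal $n$-term expansion has error at least $e^{-C\sqrt n}$. The linear program, posed with exact inner products on an $N_1\times N_2$ polar grid, has error at least $K^{-C}$ for $2\le K\le c\min(N_1,N_2)$. The constants depend on $s$ and the norm. The order $\sqrt n$ is attained for $s=z$ and a suitable polygonal norm. For the ordinary modulus, geometric convergence of minimal expansions holds for monomials but fails for uncountably many polynomials $(1-\tau)z+\tau z^2$.**

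**Keywords:** Hardy space; Szegő kernel; basis pursuit; singular vectors; rational approximation; lower bounds

## 1. Introduction

The kernels
$$e_a(z)=\frac{\sqrt{1-|a|^2}}{1-\bar az},\qquad a\in\mathbb D,$$
form the dictionary of adaptive Fourier decomposition [2]. Li and Qian [1] proposed to select them by basis pursuit [3]. They use the $N=N_1N_2$ parameters
$$\frac{p}{N_1}e^{2\pi iq/N_2},\qquad 0\le p<N_1,\quad 0\le q<N_2, \tag{1}$$
and find that the $k$-th singular value of the dictionary $\mathcal D:\mathbb C^N\to H^2$ is asymptotic to $\sqrt{2N/(4k^2-1)}$. On this basis they keep the span $U_K$ of the first $K=O(\sqrt N)$ left singular vectors. Separating real and imaginary parts gives their linear program [1, (35)]:
$$\min\sum_i\big(|\operatorname{Re}x_i|+|\operatorname{Im}x_i|\big)\quad\text{subject to}\quad \mathcal Dx-s\perp U_K. \tag{2}$$
As in the theorems of [1], we use exact $H^2$ inner products in place of time samples.

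How accurate can (2) be? If $s$ is holomorphic near the closed disk, a discretized Cauchy integral approximates it by $n$ kernels with geometrically small error. One might hope for the same from (2). We show that, outside an exceptional class of signals, no rate better than a power of $K$ is possible while $K$ is at most a small multiple of $\min(N_1,N_2)$ (Theorem 2).

An obstruction remains when the grid and the truncation are removed. For every polygonal norm on the coefficients, the best error of norm-minimal $n$-term expansions of such an $s$ is either geometrically small or at least $e^{-C\sqrt n}$ (Theorem 1). Every nonconstant entire function falls in the second case. The order $\sqrt n$ cannot be improved in this class of norms (Theorem 3). Using the modulus instead restores geometric convergence for monomials, but not for all quadratic polynomials (Theorem 4).

Shah, Bhaskar, Tang and Recht [4] prove upper error bounds for a differently normalized dictionary of Cauchy kernels. Marmary and Grussler [5] give conditions under which basis pursuit misses the sparsest solution of a structured finite system. We know of no earlier lower bound on the rate at which norm-minimal Szegő expansions can approach an individual analytic signal.

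Several of our tools are classical. The contact sets below have counterparts for Bloch functions, studied by Cima and Wogen [6], Ruscheweyh and Wirths [7] and Bonk [8]. The averaging in Lemma 2.6 follows Newman [9] and Gonchar [10], and the reflection argument in Theorem 4 comes from the theory of quadrature domains [11, 12]. In [9, 10] a root-exponential rate is caused by a singularity of the target. Here it is caused by the minimization. The key observation is that, for a dual solution $g$, suitable powers of $zg'$ detect the mass near the unit circle without cancellation.

Section 2 collects the lemmas, Section 3 contains the four theorems, and Section 4 applies them to the signals of [1].

## 2. Preliminaries and notations

Write $\|\cdot\|$ for the norm of $H^2$ and $P_L$ for the Taylor projection onto degrees less than $L$. Put
$$w(z)=(1-|z|^2)^{-1/2},\qquad \psi=|z|^2w^3=w^3-w,\qquad \|g\|_*=\sup_{\mathbb D}|g|/w .$$
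For holomorphic $g$, Cauchy's estimates give $|g^{(k)}|\le C_kw^{2k+1}\|g\|_*$. A polynomial $p$ of degree at most $L\ge1$ satisfies $\|p\|_\infty\le C\sqrt L\|p\|_*$, by comparison with the circle of radius $L/(L+1)$.

For $s\in\operatorname{Hol}(\overline{\mathbb D})$ and $h\in\operatorname{Hol}(\mathbb D)$, set $\langle h,s\rangle=\sum\hat h(k)\overline{\hat s(k)}$. There are $r,q<1$ and $C$, depending only on $s$, such that
$$|\hat h(k)\hat s(k)|\le Cq^k\max_{|z|\le r}|h(z)|. \tag{3}$$

Let $\gamma$ be a norm on $\mathbb C=\mathbb R^2$, with dual norm $\gamma^*(\zeta)=\max_{\gamma(c)\le1}\operatorname{Re}(\bar c\zeta)$. We call $\gamma$ *polygonal* if its unit ball is a polygon, whose vertex set is then denoted by $V$. In (2), $V=\{\pm1,\pm i\}$. For a finite complex measure $\mu$ on $\mathbb D$, define
$$T\mu=\int e_a\,d\mu(a),\qquad \|\mu\|_\gamma=\int\gamma\Big(\frac{d\mu}{d|\mu|}\Big)d|\mu|,\qquad [h,\mu]=\int\frac hw\,d\bar\mu .$$
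Then $[h,\mu]=\langle h,T\mu\rangle$ for $h\in H^2$.

Let $\Lambda(s)=\inf\{\|\mu\|_\gamma:T\mu=s\}$, and call $\mu$ *minimal* if $\|\mu\|_\gamma=\Lambda(T\mu)$. Every $s\in\operatorname{Hol}(\overline{\mathbb D})$ has a minimal representing measure, by Cauchy's formula and weak-* compactness in $C_0(\mathbb D)^*$. We call $s$ *confined* if it has one with compact support in $\mathbb D$. Our object of study is
$$E_n(s)=\inf\{\|s-T\mu\|:\ \mu\text{ is minimal and is supported on at most }n\text{ points}\}.$$
Minimizing $\|\mu\|_\gamma$ under any constraint on $T\mu$, or with any added penalty on $T\mu$, produces minimal measures. Thus $E_n$ bounds from below the error of the $n$-term solutions of all such gridless programs.

For $0\le\eta\le1$, an *$\eta$-certificate* of $\mu$ is a function $g\in\operatorname{Hol}(\mathbb D)$ such that
$$\gamma^*(g)\le(1+\eta)w\ \text{ on }\mathbb D,\qquad \gamma^*(g)\le w\ \text{ on }\operatorname{supp}\mu,\qquad \operatorname{Re}[g,\mu]=\|\mu\|_\gamma .$$

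*Lemma 2.1*

(i) A measure is minimal if and only if it has a $0$-certificate. All minimal measures of one signal have the same $0$-certificates.

(ii) An $\eta$-certificate of $\mu$ is one for every restriction of $\mu$.

(iii) If $\gamma$ is polygonal and $g$ is an $\eta$-certificate of $\mu$, then
$$\mu=\sum_{v\in V}v\,\nu_v,\qquad \nu_v\ge0\ \text{ carried by }\ Z_v=\{\operatorname{Re}(\bar vg)=w\}, \tag{4}$$
and $\sum\nu_v(\mathbb D)=\|\mu\|_\gamma$. Conversely, if $\gamma^*(g)\le w$, every measure of the form (4) is minimal.

*Proof*

If $\|g\|_*<\infty$, dominated convergence gives $[g,\mu]=\lim_{\rho\uparrow1}\langle g(\rho\,\cdot),T\mu\rangle$. Hence $[g,\mu]$ depends only on $T\mu$, and
$$\operatorname{Re}[g,\mu]\le\Lambda(T\mu)\sup\gamma^*(g)/w. \tag{5}$$
By the Hahn–Banach theorem in $C_0(\mathbb D)$, the number $\Lambda(T\mu)$ is the supremum of $\operatorname{Re}[h,\mu]$ over polynomials with $\gamma^*(h)\le w$. A locally uniform limit of a maximizing sequence attains this value. This proves (i).

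For a certificate, the density $\sigma=d\mu/d|\mu|$ satisfies $\operatorname{Re}(\bar\sigma g)=\gamma(\sigma)w$ almost everywhere, which gives (ii). For (iii), write $\sigma/\gamma(\sigma)$ as a convex combination of adjacent vertices. Each vertex with positive weight must satisfy $\operatorname{Re}(\bar vg)=w$. Conversely, (4) gives $\|\mu\|_\gamma\le\sum\nu_v(\mathbb D)=\operatorname{Re}[g,\mu]$, and (5) applies. □

*Lemma 2.2*

If $\gamma$ is polygonal, $\gamma^*(g)\le(1+\eta)w$ and $a\in Z_v$, then
$$|\bar v\,ag'(a)-\psi(a)|\le C\sqrt\eta\,w(a)^3 .$$

*Proof*

The function $\phi=(1+\eta)w-\operatorname{Re}(\bar vg)$ is nonnegative, and $\phi(a)=\eta w(a)$. Its second derivatives are $O(w(a)^5)$ within distance $w(a)^{-2}/4$ of $a$. A step of length $\sqrt\eta\,w(a)^{-2}/4$ against the gradient shows that $|\nabla\phi(a)|\le C\sqrt\eta\,w(a)^3$. For $\eta=0$ this holds because $a$ is a minimum. Finally, $2z\,\partial_z\phi=(1+\eta)\psi-\bar vzg'$. □

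*Lemma 2.3*

Let $\phi\ge0$ be real analytic near $a$, with $\phi(a)=0<\Delta\phi(a)$. Near $a$, its zero set is either $\{a\}$ or a regular analytic arc passing through $a$.

*Proof*

We may assume $\phi_{yy}(a)>0$. The zeros lie on the analytic arc $\phi_y=0$. On this arc, $\phi$ vanishes identically or has an isolated zero at $a$. □

For $f\in H^2$, write $F_f(z)=z^{-1}\overline{f(1/\bar z)}$. If $\mu$ has compact support, then $F_{T\mu}$ agrees on $|z|>1$ with the locally integrable function
$$\mathcal C_\mu(z)=\int\frac{d\bar\mu(a)}{w(a)(z-a)},\qquad \bar\partial\mathcal C_\mu=\pi\bar\mu/w. \tag{6}$$

*Lemma 2.4*

Suppose that $\operatorname{supp}\mu$ lies in a finite forest of compact analytic arcs in $\mathbb D$, isolated points being allowed. If $F_{T\mu}$ continues holomorphically to the complement of a finite set $\Sigma$, then $\operatorname{supp}\mu\subset\Sigma$.

*Proof*

The forest has zero area and connected complement. Therefore $\mathcal C_\mu=F_{T\mu}$ almost everywhere, and (6) applies. □

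*Lemma 2.5*

Let $\nu\ge0$ be carried by a compact subset $X$ of $\{|a-a_0|\le q(1-|a_0|)\}$, where $q<1$. For every $p\ge1$ there is a measure $\nu'\ge0$ on at most $2p$ points of $X$ with $\|T\nu-T\nu'\|\le C_qq^p\nu(X)$.

*Proof*

By Carathéodory's convexity theorem, we can choose $\nu'$ so that $\nu'/w$ and $\nu/w$ give the same integrals to $(a-a_0)^k$ for $0\le k<p$. The $k$-th term of
$$\frac1{1-\bar az}=\sum_{k\ge0}\frac{(\bar a-\bar a_0)^kz^k}{(1-\bar a_0z)^{k+1}}$$
has norm at most $q^kw(a_0)$. The common mass of $\nu/w$ and $\nu'/w$ is at most $2\nu(X)/w(a_0)$. Sum over $k\ge p$. □

*Lemma 2.6*

Let $s\in H^2$ and $L>0$, and let $\mu$ be supported on at most $n$ points. There is $\rho<\tanh L$ such that the restriction $\mu'$ of $\mu$ to $|a|<\rho$ satisfies
$$\big|[h,\mu']-\langle h,P_ns\rangle\big|\le e^{(p+1)L+5n/L}\,\|T\mu-P_ns\|$$
for all $p\ge0$ and all holomorphic $h$ with $|h|\le w^p$.

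*Proof*

Put $f=T\mu-P_ns$. A Blaschke product $B$ of degree at most $2n$ cancels the poles of the rational function $F_f$. Since $\|BF_f\|=\|f\|$, we have $|F_f|\le\|f\|w/|B|$ in $\mathbb D$.

If $|z|=\tanh x$ and $|a|=\tanh y$, then $|(z-a)/(1-\bar az)|\ge|\tanh(x-y)|$. Also $\int_{\mathbb R}\log|\coth x|\,dx=\pi^2/4$. Averaging over $0<x<L$ gives a circle $|z|=\rho=\tanh x$ on which $|B|\ge e^{-5n/L}$. On this circle $w=\cosh x\le e^L$. By the residue theorem, the difference to be estimated equals $\frac1{2\pi i}\oint_{|z|=\rho}hF_f\,dz$. □

*Lemma 2.7*

Let $s\in\operatorname{Hol}(\overline{\mathbb D})$, and let $\mu_j$ have an $\eta_j$-certificate $g_j$, where $\eta_j\to0$. Suppose that, for every $p$,
$$\sup\big\{|[h,\mu_j]-\langle h,s\rangle|:\ h\in\operatorname{Hol}(\mathbb D),\ |h|\le w^p\big\}=o(1+\|\mu_j\|_\gamma). \tag{7}$$
Then $(\mu_j)$ is bounded, and its weak-* limit points are minimal measures representing $s$.

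*Proof*

Apply (7) to a fixed multiple of $g_j$ and use (5). This gives $\|\mu_j\|_\gamma\le(1+\eta_j)\Lambda(s)+o(1+\|\mu_j\|_\gamma)$, so $\limsup\|\mu_j\|_\gamma\le\Lambda(s)$. Taking $h=z^k$ shows that each limit point represents $s$, since $z^k/w\in C_0(\mathbb D)$. □

The last lemma controls the singular vectors of the finite grid near the unit circle.

*Lemma 2.8*

There are absolute constants $c,C>0$ such that, if $1\le K\le c\min(N_1,N_2)$, then $\mathcal D$ has rank at least $K$ and
$$|g(z)|\le C\big(\sqrt K+(K/N_2)^{5/2}w(z)\big)\|g\|_*\qquad(g\in U_K).$$

*Proof*

Let $r_p=p/N_1$ and $\alpha_l=N_1^{-1}\sum_pr_p^l(1-r_p^2)$. In the monomial basis, the $(k,l)$ entry of $\mathcal G=\mathcal D\mathcal D^*/N$ is $\alpha_{k+l}$ if $k\equiv l\pmod{N_2}$, and is zero otherwise.

Write $r_p=1-k/N_1$. The inequality $\sum_{k\ge1}k^ie^{-kx}\le Cx^{-i-1}$, for $i=1,2$, gives
$$\alpha_l\le C(l+1)^{-2},\qquad 0\le\alpha_l-\alpha_{l+2}\le C(l+1)^{-3}.$$
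When $2l+2\le N_1$, the terms with $k\le N_1/(2l+2)$ give $\alpha_l\ge c_0(l+1)^{-2}$. By the min–max principle on polynomials of degree less than $K$, the $K$-th eigenvalue of $\mathcal G$ is at least $c_0/(4K^2)$.

The residue class $j$, where $0\le j<N_2$, contributes a block
$$\mathcal G_j=\begin{pmatrix}\alpha_{2j}&y_j^T\\ y_j&Y_j\end{pmatrix}.$$
Hilbert–Schmidt estimates give
$$\|y_j\|+\|Y_j\|\le CN_2^{-2},\qquad \|y_{j+1}-y_j\|+\|Y_{j+1}-Y_j\|\le CN_2^{-3}.$$
Thus the top eigenvalue $\lambda_j$ of $\mathcal G_j$ is $O((j+1)^{-2})$, its other eigenvalues are $O(N_2^{-2})$, and $|\lambda_{j+1}-\lambda_j|\le C(j+1)^{-3}$. For small $c$, it follows that $U_K$ lies in the span of the top eigenvectors of the blocks $j\le K'$, where $K'$ is an absolute integer multiple of $K$.

For these blocks $\lambda_j\ge\alpha_{2j}\ge2\|Y_j\|$. The top eigenvector is $(1,\varepsilon_j)$ with $\varepsilon_j=(\lambda_j-Y_j)^{-1}y_j$, and the resolvent identity gives
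$$\|\varepsilon_j\|\le C(j+1)^2/N_2^2,\qquad \|\varepsilon_{j+1}-\varepsilon_j\|\le CK/N_2^2 .$$
Extend $\varepsilon_0,\dots,\varepsilon_{K'}$ by reflection about $K'$, and by zero outside $[0,2K']$. Consider the $\ell^2$-valued kernel $\kappa(\theta)=\sum\varepsilon_je^{ij\theta}$. Splitting the integral at $|\theta|=1/K$ and using Parseval's identity, we get
$$\|\kappa\|_{L^1}\le CK^{-1/2}\|\kappa\|_{L^2}+CK^{1/2}\|(1-e^{i\theta})\kappa\|_{L^2}\le C(K/N_2)^2.$$

Each $g\in U_K$ has the form $p+\sum_{l\ge1}z^{lN_2}p_l$, with $\deg p\le K'$ and $(p_l)_l=\kappa*p$. Since $\sum_{l\ge1}|z|^{2lN_2}\le w^2/N_2$,
$$\|g-p\|_*\le CN_2^{-1/2}(K/N_2)^2\|p\|_\infty\le C(K/N_2)^{5/2}\|p\|_* .$$
For small $c$ this implies $\|p\|_*\le2\|g\|_*$. Now use $\|p\|_\infty\le C\sqrt K\|p\|_*$. □

## 3. Main results

Constants in this section may depend on $s$ and $\gamma$.

*Theorem 1*

Let $\gamma$ be polygonal and $s\in\operatorname{Hol}(\overline{\mathbb D})$.

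(a) If $s$ is confined, then $E_n(s)\le Cq^n$ for some $q<1$.

(b) If $s$ is not confined, there is $C\ge1$ such that every measure $\mu$ with a $(1/C)$-certificate satisfies
$$\|s-T\mu\|\ge e^{-C\sqrt n}\quad\text{if $\mu$ is supported on at most $n$ points, }n\ge1, \tag{8}$$
$$\|s-T\mu\|\ge\delta^{C}\quad\text{if $\mu$ is supported in }|a|\le1-\delta,\ \ 0<\delta\le\tfrac12 . \tag{9}$$
In particular, $E_n(s)\ge e^{-C\sqrt n}$.

(c) If $s$ is confined and continues holomorphically to $\mathbb C$ minus a finite set, then $s$ is a finite sum $\sum c_ie_{a_i}$ with distinct $a_i$. Whenever $a_i\ne0$, the coefficient $c_i$ is a positive multiple of a vertex.

*Proof*

For (a), apply Lemma 2.5 with $a_0=0$ to each $\nu_v$ in (4). The resulting measure is minimal by Lemma 2.1(iii).

To prove (b), suppose that (8) or (9) fails for every $C$. We first produce compactly supported measures satisfying the hypotheses of Lemma 2.7.

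If (8) fails, take $C=j^2$ and enlarge $n$ by the factor $j^2$. We obtain measures $\mu_j$ with $j^{-2}$-certificates, supported on at most $n_j\to\infty$ points, such that $\|s-T\mu_j\|\le e^{-j\sqrt{n_j}}$. The norm $\|s-P_{n_j}s\|$ is geometrically small in $n_j$. Replace $\mu_j$ by its restriction from Lemma 2.6 with $L=\sqrt{n_j}$. That lemma and (3) give (7).

If (9) fails, take $C=j^2$ and replace $\delta$ by $\delta^j$. We obtain measures supported in $|a|\le1-\delta_j$, with $\delta_j\to0$ and $\|s-T\mu_j\|\le\delta_j^j$. For $L=\lceil\delta_j^{-2}\rceil$, write
$$[h,\mu_j]-\langle h,s\rangle=\langle P_Lh,T\mu_j-s\rangle+[h-P_Lh,\mu_j]-\langle h-P_Lh,s\rangle .$$
If $|h|\le w^p$, then $|\hat h(k)|\le C_p(k+1)^{p/2}$. The first term is therefore $O(\delta_j^{j-p-1})$. The second is at most $C_p\|\mu_j\|_\gamma\sum_{k\ge L}k^{p/2}e^{-k\delta_j}$, and this sum tends to zero. The third tends to zero by (3). Again (7) holds.

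By Lemma 2.7, the sequence is bounded, and we may assume that it converges weak-* to a minimal measure $\mu$ representing $s$. We show that $\mu$ has compact support.

Since $V$ is finite, Dirichlet's simultaneous approximation theorem gives infinitely many positive integers $m$ such that
$$\operatorname{Re}\bar v^{\,1-m}\ge\tfrac12|v|^{1-m}\qquad(v\in V).$$
For the norm in (2), every $m\equiv1\pmod4$ works. Fix such an $m$, let $R=\max_V|v|$, decompose $\mu_j$ as in (4), and put
$$J_j=zg_j',\qquad I_j=\sum_v\int\frac{\psi^m}{w}\,d\nu_{v,j}<\infty .$$
On the support of $\nu_{v,j}$, Lemma 2.2 gives
$$\bar vJ_j^m=\bar v^{\,1-m}\psi^m+O_m(\sqrt{\eta_j}\,w^{3m}).$$
As $w^{3m}\le C_m(w+\psi^m)$, integration yields
$$\operatorname{Re}[J_j^m,\mu_j]\ge\tfrac12R^{1-m}I_j-o(1+I_j).$$

On the other hand, $|J_j|\le Cw^3$ uniformly in $j$. Hence (7) and (3) give
$$|[J_j^m,\mu_j]|\le|\langle J_j^m,s\rangle|+o(1)\le C_0^m+o(1),$$
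where $C_0$ does not depend on $m$. By lower semicontinuity,
$$\int\frac{\psi^m}{w}\,d|\mu|\le2(RC_0)^m .$$
This holds for arbitrarily large $m$, so $\mu$ is supported in the compact set $\{\psi\le RC_0\}$. Then $s$ is confined, a contradiction.

For (c), let $\mu$ be a compactly supported minimal measure of $s$, with $0$-certificate $g$. The function $w-\operatorname{Re}(\bar vg)$ is nonnegative and has positive Laplacian. By Lemma 2.3, its zero set $Z_v$ is locally a point or an arc. By the maximum principle, $Z_v$ contains no Jordan curve. Lemma 2.2 gives $\bar vzg'=\psi$ on $Z_v$, so different sets $Z_v$ can meet only at $0$. Hence $\operatorname{supp}\mu$ lies in a finite forest, and it is finite by Lemma 2.4. The assertion on the coefficients follows from (4). □

*Remark 1.1*

A finite sum of kernels is entire only if it is constant. Thus (8) and (9) hold for every nonconstant entire function and every polygonal norm. The compactness argument does not give a numerical value of $C$.

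*Theorem 2*

Let $\gamma$ be polygonal, and suppose that $s\in\operatorname{Hol}(\overline{\mathbb D})$ is not confined. There are $c,C>0$ with the following property. If $2\le K\le c\min(N_1,N_2)$ and $x$ minimizes $\sum\gamma(x_i)$ subject to $\mathcal Dx-s\perp U_K$, then
$$\|s-\mathcal Dx\|\ge K^{-C}.$$

*Proof*

Let $\mu=\sum x_i\delta_{a_i}$, where the $a_i$ are the points (1). Linear programming duality gives $g\in U_K$ with $\gamma^*(g)\le w$ on the grid and $\operatorname{Re}[g,\mu]=\sum\gamma(x_i)=\|\mu\|_\gamma$. If $g=0$, then $\mu=0$ and (9) applies. Otherwise put $G=\sup\gamma^*(g)/w>0$.

For small $c$, Lemma 2.8 provides $c_1\in(0,1]$, depending only on $\gamma$, such that
$$\gamma^*(g(z))/w(z)\le G/4\qquad\text{when }1-|z|\le c_1/K. \tag{10}$$
So $G$ is attained at a point $z_0$ with $1-|z_0|>c_1/K$. Some grid point lies within $5/\min(N_1,N_2)$ of $z_0$, and this distance is at most $c_1/(2K)$ for small $c$. On the segment joining the two points, the gradient of $g/w$ is $O(Gw^2)=O(GK)$. Hence $G\le1+C'cG$, with $C'$ independent of $c$.

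By decreasing $c$, we make $g$ an $\eta$-certificate with $\eta$ as small as Theorem 1(b) requires. In particular $G\le2$. Since $\gamma^*(g)=w$ on $\operatorname{supp}\mu$, (10) places this support in $|a|\le1-c_1/K$. Now apply (9). □

*Remark 2.1*

For the gridless form of the program, the error lies between two powers of $K$. Let $s,\gamma$ be as in Theorem 2, and let $\mu$ minimize $\|\mu\|_\gamma$ subject to $P_KT\mu=P_Ks$, where $K\ge2$. Then
$$K^{-C}\le\|s-T\mu\|\le C/K .$$
Indeed, duality gives a polynomial $0$-certificate $g$ of degree less than $K$. Put $J=zg'$. Lemma 2.2 and Bernstein's inequality give $\psi\le CKw$ on $\operatorname{supp}\mu$, so (9) yields the lower bound. For the upper bound, combine
$$\sum_v\int\frac\psi w\,d\nu_v=\langle J,s\rangle=O(1),\qquad \|(I-P_K)e_a\|=|a|^K\le\frac CK\,\frac{\psi(a)}{w(a)}$$
with the geometric decay of $\|s-P_Ks\|$.

The exponent in the lower bound is sometimes explicit. Take the norm of (2), a nonconstant polynomial $s$ of degree at most $4$, and $K\ge5$. Then $J^5\perp s$, so
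$$\sum_v\int\frac{\psi^5}w\,d\nu_v=\langle J^5,T\mu-s\rangle\le CK^{15/2}\|s-T\mu\|.$$
We have $\psi^5/w\ge|a|^{10}$, $\sum\nu_v(\mathbb D)\le\Lambda(s)$, and $\sum\int|a|\,d\nu_v\ge|\hat s(k)|$ for $1\le k\le4$. Hölder's inequality bounds the left side from below, and thus $\|s-T\mu\|\ge cK^{-15/2}$.

We next show that (8) is sharp in the generality in which it is stated.

*Theorem 3*

For all sufficiently large $A$, the norm $\gamma(c)=|\operatorname{Re}c|+A|\operatorname{Im}c|$ satisfies
$$e^{-C\sqrt n}\le E_n(z)\le Ce^{-c\sqrt n}\qquad(n\ge1)$$
with some constants $c,C>0$.

*Proof*

The lower bound follows from Remark 1.1. For the upper bound, we construct a certificate with two contact arcs that meet on the unit circle.

*Step 1: a conformal map.* Let $\beta=2/\sqrt{27}$. The polynomial $x^3-x$ maps the region $\{x_1+ix_2:\ x_1>0,\ 3x_1^2-x_2^2>1\}$ conformally onto $\mathbb C\setminus(-\infty,-\beta]$. To see this, put $x=\frac2{\sqrt3}\cosh\lambda$, so that $x^3-x=\beta\cosh3\lambda$. Let $x(J)$ be the inverse map, and set
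$$t(J)=1-x(J)^{-2}=J/x(J)^3 .$$
Then $t(\psi(a))=|a|^2$, and $t\to1$ at infinity. The boundary values on the slit satisfy $|t|>1$, because $\operatorname{Re}x^2\le1/3$ there.

Choose $r$ with $1/3\le r^2\le1/2$, and put $b=\psi(r)>\beta$. Let $Q$ be the outer function with $Q(0)>0$ and $|Q(e^{i\theta})|^2=t(b/|\cos\theta|)$. It is even and positive on $[-1,1]$, with $r\le|Q|\le1$ and $Q(1)=r$. Since $t'(J)=O(J^{-5/3})$ for $J\ge b$, the boundary values of $\log|Q|$ are Hölder continuous of order $2/3$. By Privalov's theorem on conjugate functions, $Q$ has the same Hölder order on $\overline{\mathbb D}$. Define
$$f(\zeta)=\zeta Q(\zeta),\qquad X(\zeta)=\frac{2b\zeta}{1+\zeta^2}.$$

Let $\mathbb T_\pm$ be the open right and left unit semicircles. As $X(e^{i\theta})=b/\cos\theta$, we have $f(\zeta)f(1/\zeta)=t(X(\zeta))$ on $\mathbb T_+$. Thus $f$ is continued across $\mathbb T_+$ by
$$f_+(\zeta)=t(X(\zeta))/f(1/\zeta).$$
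This function is holomorphic and has no zeros on the part of $1<|\zeta|\le\infty$ where $X\notin(-\infty,-\beta]$. Let $W_+$ be the subset on which $|f_+|<1$, and put $W_-=-W_+$ and $f_-(\zeta)=-f_+(-\zeta)$. Attach separate copies of $W_\pm$ to $\mathbb D$ along $\mathbb T_\pm$. We obtain a possibly disconnected Riemann surface $\mathcal R$ and a holomorphic map $f:\mathcal R\to\mathbb D$.

This map is proper. Indeed, $|f|\to1$ at $\pm i$, and the limiting values of $|f_+|$ exceed $1$ wherever $X\in(-\infty,-\beta]$, a set which includes $\mathbb T_-$. The same holds symmetrically for $f_-$. So every sequence with $|f|\le\rho<1$ has a limit point in $\mathcal R$. Each component of $\mathcal R$ therefore covers $\mathbb D$ with finite positive degree. But $f$ has exactly one zero, which is simple. Hence $f$ is biholomorphic.

*Step 2: the contact arcs.* Put
$$J=X\circ f^{-1},\qquad g(z)=\int_0^zJ(\xi)\frac{d\xi}\xi,\qquad u=\operatorname{Re}g .$$
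The functions $J$ and $g$ are odd and have real Taylor coefficients. On $\Gamma_\pm=f(\mathbb T_\pm)$ we have $J=\pm\psi$. Thus $\nabla(u\mp w)=0$ there, and $u\mp w$ is constant on $\Gamma_\pm$.

The map $f$ takes $[0,1]$ onto $[0,r]$. Integration by parts gives
$$g(r)=\int_0^1X\,d\log f=\frac{\pi b}2+\int_0^1\log\frac rQ\,dX .$$
Consequently,
$$\Big(\frac\pi2+\log r\Big)\frac{r^2}{1-r^2}\le\frac{g(r)}{w(r)}\le\frac\pi2\,\frac{r^2}{1-r^2}.$$
The middle term depends continuously on the parameter $r$. It is less than $1$ at $r^2=1/3$ and greater than $1$ at $r^2=1/2$. Fix $r$ so that it equals $1$. Then $u=\pm w$ on $\Gamma_\pm$.

*Step 3: the inequality $|u|\le w$.* On each circle about $0$, the extrema of $u$ occur where $\partial_\theta u=-\operatorname{Im}J$ vanishes. Now $X(\zeta)$ is real only on the unit circle and the extended real line. So these extrema lie on $\Gamma_+\cup\Gamma_-\cup(-1,1)$, and it suffices to consider points $0<\rho<1$.

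By symmetry and injectivity, $f^{-1}(\rho)$ is real or infinite, so $|J(\rho)|\le b$. For $\rho\ge r$ this gives $|g'(\rho)|\le\psi(\rho)/\rho=w'(\rho)$, and hence $|g(\rho)|\le w(\rho)$.

For $\rho<r$, write $\rho=f(\zeta)$ with $0<\zeta<1$. The positive number $f_+(1/\zeta)=t(J(\rho))/\rho$ is either at least $1$ or a value of $f$ on $W_+$. By injectivity it exceeds $r$ in both cases. Thus $t(J(\rho))>\rho^2$, which means $J(\rho)>\psi(\rho)$. Since $g(0)=0$ and $g(r)=w(r)$, we obtain $0<g(\rho)<w(\rho)$.

The bound $|u|\le w$ gives $|g'|=|\nabla u|\le Cw^3$, and integration gives $|g|\le A_0w$. For $A\ge A_0$, therefore, $\gamma^*(g)=\max(|u|,|\operatorname{Im}g|/A)\le w$.

*Step 4: discretization.* Every polynomial $h$ satisfies
$$h'(0)=\frac1{\pi Q(0)}\int_0^{2\pi}h(f(e^{i\theta}))\cos\theta\,d\theta .$$
Thus $z=T\mu$, where $\mu$ is the image under $f$ of $(\pi Q(0))^{-1}w(f(e^{i\theta}))\cos\theta\,d\theta$. This measure is positive on $\Gamma_+$ and negative on $\Gamma_-$. It is finite because $w(f(e^{i\theta}))\asymp|\cos\theta|^{-1/3}$.

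The part of $\mu$ with $|\cos\theta|<2^{-p}$ has mass $O(2^{-5p/3})$, and we discard it. For $0\le k<p$, the set $2^{-k-1}\le|\cos\theta|\le2^{-k}$ consists of at most four arcs. Their images have diameter $O(2^{-2k/3})$ and lie at distance comparable to $2^{-2k/3}$ from the unit circle. By Hölder continuity, they can be cut into a bounded number of pieces to which Lemma 2.5 applies with $q=1/2$. We obtain a measure on $O(p^2)$ points with error $O(2^{-p})$. It has the form (4), so it is minimal. □

*Remark 3.1*

We do not know whether the upper bound holds for $A=1$, the norm of (2). The lower bound holds for every $A>0$.

Finally, we consider the norm $\gamma(c)=|c|$.

*Theorem 4*

Let $\gamma$ be the modulus. For each $k\ge1$, $E_n(z^k)$ decays geometrically. However, for uncountably many $\tau\in(0,1)$, the polynomial $s_\tau=(1-\tau)z+\tau z^2$ is not confined and satisfies
$$\lim_{n\to\infty}E_n(s_\tau)^{1/n}=1 .$$

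*Proof*

A positive multiple of $e^{ik\theta}d\theta$ on the circle of radius $r=\sqrt{k/(k+1)}$ represents $z^k$ and has the certificate $w(r)r^{-k}z^k$. Replacing $d\theta$ by $n>k$ equally spaced masses preserves the certificate and gives error $O(r^n)$.

Now suppose that $s_\tau$ is confined, with compactly supported minimal measure $\mu$ and $0$-certificate $g$. We attach an integer to $\tau$.

*Step 1: a closed contact curve.* Let $Z=\{|g|=w\}$ and $\phi=\log(w^2/|g|^2)\ge0$. Near $Z$ we have $\Delta\phi=4w^4$, so Lemma 2.3 applies. The support of $\mu$ must contain an analytic Jordan curve $\Gamma\subset Z$. Otherwise it would lie in a finite forest, and Lemma 2.4 would make $s_\tau$ constant.

Any two certificates agree on $\operatorname{supp}\mu$, since $g/w=d\mu/d|\mu|$. Hence $g$ is determined by $\tau$. Let $\Omega$ be the interior of $\Gamma$. On $Z$ we have $g'/g=\bar zw^2$, so the number of zeros of $g$ in $\Omega$ is
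$$m(\tau)=\frac1{2\pi i}\oint_\Gamma\bar zw^2\,dz=\frac1\pi\int_\Omega w^4\,dx\,dy>0. \tag{11}$$

*Step 2: $Z\setminus\Gamma$ is finite.* The function $S=g'/(g+zg')$ is meromorphic in $\mathbb D$ and equals $\bar z$ on $Z$. Let $f:\mathbb D\to\Omega$ be conformal, and put $f^\#(\zeta)=\overline{f(1/\bar\zeta)}$. On the unit circle $S\circ f=f^\#$, so $f^\#$ and $f$ are rational.

The map $\Phi=(f,f^\#)$ takes the sphere onto an irreducible algebraic curve. Since $f$ is injective on $|\zeta|\le1$ and $f^\#$ on $|\zeta|\ge1$, each point of the unit circle is alone in its fibre. Hence $\Phi$ has degree one, and all but finitely many of its fibres are single points.

By analytic continuation, the whole graph of $S$ lies on this curve. For $z\in Z$ we can thus write $(z,\bar z)=\Phi(\zeta)$, and then $\Phi(1/\bar\zeta)=\Phi(\zeta)$. With finitely many exceptions this forces $|\zeta|=1$, that is, $z\in\Gamma$. In particular, $\Gamma$ and $m(\tau)$ depend only on $\tau$.

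It follows that $\mathcal C_\mu=F_{s_\tau}$ almost everywhere outside $\overline\Omega$. The function $F_{s_\tau}$ has its only pole at $0$, of order at least two, so it is not integrable on any sector with vertex $0$. Hence $0\in\Omega$, and (6) gives $\operatorname{supp}\mu\subset\overline\Omega$.

*Step 3: $\overline\Omega$ lies in a compact set depending only on $m(\tau)$.* Given $a\in\Gamma$, choose an automorphism $\sigma$ of $\mathbb D$ with $\sigma(0)=a$ that takes the upward direction to the inner normal. Replacing $g$ by $(g\circ\sigma)\sqrt{\sigma'}$ replaces $\phi$ by $\phi\circ\sigma$. Cauchy's estimates then give
$$\phi(\sigma(z))=2y^2+O(|z|^3),\qquad z=x+iy,$$
in a fixed neighborhood of $0$, with an absolute constant. So the image of a fixed sector $\{|x|<y,\ |z|<\rho_0\}$ misses $Z$ and lies in $\Omega$.

Every hyperbolic disk of a certain fixed radius centered on $\Gamma$ therefore contributes at least a fixed amount to the invariant area in (11). Since $\Gamma$ is connected, its hyperbolic diameter is $O(m(\tau))$. As $0\in\Omega$, the claim follows.

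*Step 4: each set $\mathcal T_m=\{\tau\in[0,1]: s_\tau\text{ is confined and }m(\tau)=m\}$ is closed.* Let $\tau_j\in\mathcal T_m$ tend to $\tau$. The norms $\|\mu_j\|_\gamma=\operatorname{Re}\langle g_j,s_{\tau_j}\rangle$ are bounded by (3). By Step 3, along a subsequence the measures converge to a compactly supported measure representing $s_\tau$, and the certificates converge locally uniformly to a $0$-certificate of it. So $s_\tau$ is confined. Let $Z$ and $\Omega$ be its associated sets.

The curves $\Gamma_j$ eventually miss each compact set disjoint from $Z$. Hence each point outside $\overline\Omega\cup Z$ eventually lies outside $\Omega_j$. The set $\Omega\setminus Z$ is connected. Along a further subsequence, either each of its points eventually lies in $\Omega_j$, or each eventually lies outside. Dominated convergence in (11) gives $m=m(\tau)$ or $m=0$, and the second alternative is impossible.

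*Step 5: conclusion.* Sierpiński's theorem [13] states that a compact interval is not a countable union of pairwise disjoint closed sets of which at least two are nonempty. We have $0\in\mathcal T_1$ and $1\in\mathcal T_2$. If only countably many $s_\tau$ were not confined, the corresponding singletons and the sets $\mathcal T_m$ would contradict that theorem.

Finally, suppose that $\liminf E_n(s_\tau)^{1/n}<1$. Then there are $c>0$ and minimal measures $\mu_j$ on at most $n_j\to\infty$ points with $\|T\mu_j-P_{n_j}s_\tau\|\le e^{-cn_j}$. Lemma 2.6 with the fixed value $L=10/c$ gives restrictions that satisfy (7) and are supported in $|a|\le\tanh L$. By Lemma 2.7, $s_\tau$ is confined. Since $E_n(s_\tau)\le\|s_\tau\|$, the limit equals $1$ whenever $s_\tau$ is not confined. □

## 4. Examples

In this section $\gamma(c)=|\operatorname{Re}c|+|\operatorname{Im}c|$, as in (2).

### 4.1. Example 1

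The test signals of [1] are
$$\frac{0.247z^4+0.0355z^3}{0.3329z^2-1.2727z+1}\qquad\text{and}\qquad e^{z^2}.$$
The first has its poles near $1.105$ and $2.718$, and the second is entire. Both are unbounded at infinity, so neither is a finite sum of kernels. By Theorem 1(c), neither is confined.

Thus both satisfy $E_n(s)\ge e^{-C\sqrt n}$, and the error of (2) is at least $K^{-C}$ in the range of Theorem 2. By comparison, the first $K$ Taylor coefficients of $e^{z^2}$ give error $\exp(-(\frac12+o(1))K\log K)$. Our bounds concern rates. They do not assess the particular runs in [1], where $K$ exceeds $\min(N_1,N_2)$.

### 4.2. Example 2

Let $s=(1+i)e_a$ with $a\ne0$. Distinct kernels are linearly independent, and $1+i$ is not a positive multiple of a vertex. So $s$ is not confined. Although $s$ consists of one atom, a minimal expansion with error $\varepsilon<1$ needs at least $c\log^2(1/\varepsilon)$ atoms. Theorem 2 applies even when $a$ is a grid point.

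In both examples the dictionary contains far more economical approximations than any that are minimal for the objective of (2).
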